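# A Double-Logarithm Law for f-Divergence Estimation in Kernel Density Ratio Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density ratio methods compare two distributions by fitting their ratio in a reproducing kernel Hilbert space and then evaluating a divergence. We ask whether the choice of the divergence affects the number of samples that is needed. We assume only that the ratio is bounded and has norm at most $R$, in which case learning the ratio takes order $R^2$ samples. We prove that, for every continuous non-polynomial $f$, the minimax sample complexity of estimating the $f$-divergence to a small fixed accuracy is $R^2/(\log\log R)^{\Theta(1)}$. This covers the Kullback-Leibler, total variation and Hellinger divergences. For the Pearson divergence, the sample complexity is $R^2/(\log R)^{1-o(1)}$. Thus the logarithmic saving that all these divergences enjoy for histograms survives for the least-squares choice, and becomes exponentially smaller for the others.

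**Keywords**

divergence estimation, density ratio estimation, Pearson divergence, minimax sample complexity, moment matching, cavity method.

## 1 Introduction

Measuring how far apart two distributions are, using samples from each, is a basic step in two-sample testing and change detection. The usual measures are the *$f$-divergences*, which depend on the two distributions through their *density ratio*.

### 1.1 Motivation of the Problem

The *least-squares two-sample test* (Sugiyama et al., 2011) fits the ratio by a kernel model (Kanamori et al., 2009) and plugs the fit into the *Pearson divergence*. Its analysis assumes that the ratio lies in a *reproducing kernel Hilbert space* (RKHS), and asks for no smoothness of the two densities. The least-squares approach was preferred for its closed-form solution and numerical stability, and the accuracy of the divergence estimate was derived from that of the fitted ratio.

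This leaves two questions. Must the ratio be learned before the divergence can be estimated? And is the Pearson divergence only computationally convenient, or does it need fewer samples than its competitors?

### 1.2 Methods of Divergence Estimation

Convergence rates of kernel-based divergence estimators were obtained by Nguyen et al. (2010), Sugiyama et al. (2011) and Yamada et al. (2013). Later work developed efficient and closed-form estimators under smoothness conditions (Berrett & Samworth, 2023; Bach, 2026; Holzmann & Meister, 2026), as well as regularized kernel tests (Hagrass et al., 2024; Ribero et al., 2026). These results do not determine the sample size at which divergence estimation first becomes possible.

For histograms, that sample size is known. With $m$ cells, learning the distributions takes order $m$ samples, whereas order $m/\log m$ samples are necessary and sufficient for the total variation distance (Valiant & Valiant, 2011). When the ratio is bounded, the same order suffices for the Kullback-Leibler, Hellinger and Pearson divergences (Bu et al., 2018; Han et al., 2020). For histograms, therefore, the choice among these divergences does not affect the order of the saving.

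Beyond histograms, Kong and Valiant (2018) showed that the variance explained by a linear model can be estimated before the model can be learned. For an unknown covariance, they assumed that the covariates are linear images of vectors with independent coordinates. They left losses other than the squared loss largely open.

### 1.3 Contribution of This Paper

We answer both questions for general kernels and arbitrary denominator distributions. Every continuous $f$-divergence can be estimated before the ratio can be learned. However, for every non-polynomial $f$, the saving is only a power of $\log\log R$, whereas for the Pearson divergence it is nearly $\log R$. The lower bound applies to all estimators, and holds for the Gaussian kernel with a correctly specified model.

### 1.4 Organization of This Paper

Section 2 formulates the problem and states the results. Section 3 describes the estimator, and Section 4 describes the distributions behind the lower bound. Section 5 concludes. Proofs are given in Appendices A and B.

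## 2 Divergence Estimation

In this section, we define the sample complexity and state our main results.

### 2.1 Formulation of Divergence Estimation

Fix constants $0\le B_0<1<B$. Let $K$ be a measurable positive semi-definite kernel with $K(x,x)\le1$, and let $\mathcal G$ be its RKHS. We call a pair of distributions $(P,P')$ *$R$-admissible* if $P$ has a density $r$ with respect to $P'$ such that

$$r\in\mathcal G,\qquad \|r\|_{\mathcal G}\le R,\qquad B_0\le r\le B\quad P'\text{-almost everywhere}.$$

For a continuous function $f$ on $[B_0,B]$, let

$$D_f(P,P'):=\int f(r)\,\mathrm dP'.$$

The Pearson divergence corresponds to $f(r)=(r-1)^2/2$.

Let $n_f(R,\varepsilon)$ be the smallest $n$ with the following property. For every domain and every kernel as above, some estimator that uses $n$ samples from each distribution is within $\varepsilon$ of $D_f(P,P')$ with probability at least $2/3$, for all $R$-admissible pairs.

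For comparison, estimating $r$ to a small fixed accuracy in $L_2(P')$ takes order $R^2$ samples. For necessity, let $P'$ be uniform on order $R^2$ well-separated points, on which $r$ takes one of two values at random.

### 2.2 Theoretical Results

Asymptotic statements refer to $R\to\infty$. Constants $c,C>0$ may change from line to line, and may depend on $f,\varepsilon,B_0,B$.

**Theorem 1.** *Let $f$ be continuous and not a polynomial. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and all large $R$,*

$$\frac{c\,R^2}{(\log\log R)^{22}}\le n_f(R,\varepsilon)\le\frac{C\,R^2(\log\log\log R)^2}{\log\log R}.$$

*The lower bound holds for Gaussian kernels. The upper bound holds for every continuous $f$ and every $\varepsilon>0$.*

The same tools give the benchmark against which Theorem 1 should be read.

**Theorem 2.** *For the Pearson divergence, every sufficiently small $\varepsilon$ and all large $R$,*

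$$\frac{c\,R^2}{\log R}\le n_f(R,\varepsilon)\le\frac{C\,R^2(\log\log R)^2}{\log R}.$$

Together, the theorems show that the Kullback-Leibler, total variation, Hellinger and Jensen-Shannon divergences all need $(\log R)^{1-o(1)}$ times as many samples as the Pearson divergence.

They also bear on the choice of numerator and denominator, which Sugiyama et al. (2011) studied experimentally. If $B_0>0$, the Pearson divergence in the reverse direction has $f(r)=(r-1)^2/(2r)$, so it falls under Theorem 1. The cheap direction is the one whose ratio lies in the model.

## 3 Estimating the Divergence without Learning the Ratio

In this section, we describe the estimator that attains both upper bounds. We run an accelerated least-squares iteration on too few samples, so that its output is mostly noise. We then subtract an explicit expression for the noise. The difference cannot be computed, but its moments can be estimated without bias, in the spirit of higher-order influence functions (Robins et al., 2008).

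### 3.1 Virtual Sample and Preconditioning

Put $\Lambda:=2\log\log R$ for Theorem 1 and $\Lambda:=\log R$ for Theorem 2. Let $c_1$ be a small absolute constant, $C_0$ a large one, and $\eta\in(0,1)$ a small constant depending on $f$ and $\varepsilon$. Define

$$k:=\Big\lfloor\frac{c_1\Lambda}{\log\Lambda}\Big\rfloor,\quad n:=\Big\lceil\frac{C_0\Lambda R^2}{\eta k^2}\Big\rceil,\quad N:=2\Big\lfloor\frac{n\Lambda^{10}}2\Big\rfloor,\quad\tau_t:=\Lambda^{20(t+1)}.$$

Then $n=O(R^2\log^2\Lambda/\Lambda)$ and $\tau_k\le e^{\Lambda/100}$.

Imagine independent points $x_1,\dots,x_N$, of which one half, indexed by $I'$, come from $P'$ and the other half come from $P$. Let $y\in\{0,1\}^N$ indicate the second half. A point is actually drawn only when it is needed.

A *selector of rate $p$* is a random vector in $\mathbb R^N$ with independent entries, equal to $1/p$ with probability $p$ and to $0$ otherwise. Products of vectors are taken entrywise. Norms on $\mathbb R^N$ are normalized as $\|a\|_s^s:=N^{-1}\sum_i|a_i|^s$.

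Let $S$ contain each index independently with probability $n/N$, and equip $\mathcal G$ with the Hilbert norm

$$\|v\|_*^2:=\frac{C_0}{n}\Big(\sum_{i\in S}v(x_i)^2+\Lambda\|v\|_{\mathcal G}^2\Big).$$

Let $Xv:=(v(x_i))_{i\le N}$, let $X^*$ be its adjoint for $\|\cdot\|_*$ and $\|\cdot\|_2$, and put $T:=X^*X$ and $A:=XX^*$. The entry $A_{ij}$ can be computed from $x_i$, $x_j$ and the points in $S$.

### 3.2 Accelerated Least-Squares Iteration

Given inputs $g_0,\dots,g_{k-1}\in\mathcal G$, the scheme of Nesterov (1983) starts from $w_0=z_0=0$ and sets, with $\gamma_t:=2/(t+2)$,

$$u_t=(1-\gamma_t)w_t+\gamma_tz_t,\qquad w_{t+1}=u_t-g_t,\qquad z_{t+1}=z_t-g_t/\gamma_t. \tag{1}$$

At the last step we put $u_k:=w_k$.

Let $\omega_0,\dots,\omega_{k-1}$ be independent selectors of rate $p:=n/(kN)$. The *observed run* $\widehat u_t$ uses the inputs $X^*(\omega_ta_t)$, where $G_{-1}:=I'$ and

$$G_t:=\{i\in G_{t-1}:|\widehat u_t(x_i)|\le\tau_t\},\qquad a_t:=1_{G_t}X\widehat u_t-y.$$

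These inputs are stochastic gradients of the least-squares criterion of Kanamori et al. (2009), with points of large fitted value discarded.

### 3.3 Removal of the Noise

For Theorem 2, let $Q:=I$. For Theorem 1, fix a smooth function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Jackson's theorem approximates $\chi_0(u^2)$ on $[-L,L]$ by a polynomial of degree $m$ with error $O((L/m)^{11})$. Hence some polynomial $\chi$ of degree at most $(\log N)^{0.6}$ satisfies $|\chi-\chi_0|\le1/\log N$ on $[0,\log N]$. Let $Q:=\chi(T)$.

Put $T_s:=X^*1_{G_s}X$ and $\xi_s:=X^*((\omega_s-1)a_s)$. For $s<k$, the *$s$-th noise run* $u_t^s$ is Eq.(1) with input $0$ for $t<s$, input $Q\xi_s$ for $t=s$, and input $QT_sQu_t^s$ for $t>s$. Define

$$\widetilde u_t:=\widehat u_t-\sum_{s<k}u_t^s,\qquad b:=1_{G_k}X\widetilde u_k.$$

Each $Xu_k^s$ is a linear combination, with known coefficients, of *words*

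$$AD_1AD_2\cdots A\,\big((\omega_s-1)a_s\big),\qquad D_j\in\{I,\operatorname{diag}(1_{G_s})\}.$$

Let $h$ be the largest number of factors $A$ in a word. Take new selectors $\omega'_1,\dots,\omega'_h$, multiply $D_j$ by $\operatorname{diag}(\omega'_j)$, and replace $\omega_s-1$ by $\omega_s-\omega'_h$. This gives a vector $\widehat b$ with conditional mean $b$. Its $i$-th entry can be computed from $x_i$ and the selected points.

For Theorem 2, write $f(u)=\sum_{j\le J}f_ju^j$ with $J=2$. For Theorem 1, choose a trigonometric polynomial $\bar f$ within $\varepsilon/4$ of $f$ on $[B_0,B]$, and let $\sum_{j\le J}f_ju^j$ be its Taylor polynomial of degree $J:=\lceil\tau_k^3\rceil$.

With conditionally independent copies $\widehat b^{(1)},\dots,\widehat b^{(J)}$ and one more selector $\omega'$, the estimator is

$$\widehat D_f:=\sum_{j\le J}f_j\,\frac2N\sum_{i\in I'}\omega'_i\prod_{l=1}^{j}\widehat b_i^{(l)}. \tag{2}$$

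All the new selectors have rate $n/(N(Jh+1))$. With probability $1-o(1)$, at most $4n$ points are drawn in total. If more are needed, the estimator returns zero.

### 3.4 Theoretical Properties

**Proposition 1.** *With probability $1-o(1)$, $\|b-1_{I'}Xr\|_2^2\le9\eta$. Moreover, outside an event of probability $o(1)$ determined by $x_1,\dots,x_N$ and $S$, every entry of $b$ has conditionally sub-Gaussian tails of scale $C\tau_k$.*

The proof is given in Appendix A. The proposition explains the two rates. For the Pearson divergence, two moments of $b$ suffice, so $\tau_k$ may be a power of $R$. For a general $f$, the number of moments is a power of $\tau_k$, so $\tau_k$ must be a power of $\log R$.

## 4 Least Favorable Distributions

In this section, we construct two families of pairs that have different divergences but cannot be told apart. Notation here and in Appendix B is independent of Section 3. For a large integer $n$, let

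$$J:=\lceil\log n\rceil,\qquad\ell:=\lceil150\log J\rceil,\qquad D:=n\ell^{26}.$$

### 4.1 A Latent Variable with Decoys

Since $f$ is not a polynomial, there is a compact interval $I\subset(B_0,B)$, with $1$ in its interior, on which $f$ is not a polynomial of degree at most 24. Hence there are distributions $\pi^\pm$ on $I-1$ that have the same first 24 moments and satisfy

$$\int f(1+s)\,\mathrm d\pi^+\neq\int f(1+s)\,\mathrm d\pi^-. \tag{3}$$

After mixing both with a common distribution, we may assume that their mean is zero.

**Lemma 1.** *There are distributions $\nu^\pm$ of a pair $(s,h)$ with the following properties.*

- *With probability $1-O(J^{-40})$, the pair is **regular**: $s\sim\pi^\pm$ and $h=s$.*
- *Otherwise it is a **decoy**: $|s|\le J^4$ and $1+h\in I$.*
- *$\mathrm E h=0$ and $\mathrm E(h-s)^2=O(J^{-40})$.*
- *For $0\le j\le J$, the values of $\mathrm E s^j$ and $\mathrm E hs^j$ do not depend on the sign.*

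Moment matching for lower bounds goes back to Lepski et al. (1999). Here the decoys are far from the regular values, so the matching is useful only if $s$ is hidden very well.

### 4.2 Hiding the Latent Variable in a Chain

Let $U_1,\dots,U_\ell$ be independent of each other and of $(s,h)$, with density proportional to $(1-u^2)^\ell$ on $[-1,1]$. Their variance is $1/(2\ell+3)$. Let $\psi(u):=2\ell u/(1-u^2)$ be their score, and put $\bar\psi(u):=\psi(u)1\{|u|\le1/2\}$.

Set $c_j:=\ell^6$ for $j<\ell$ and $c_\ell:=1$, and define

$$\zeta_0:=0,\qquad\zeta_j:=c_jU_j\quad(0<j<\ell),\qquad\zeta_\ell:=\ell^3s+U_\ell,\qquad z_j:=\zeta_j-\zeta_{j-1}.$$

Thus $\zeta_\ell$ is split into $\ell$ additive shares. Each share is placed along its own hidden direction, as in the single-direction construction of Diakonikolas et al. (2017).

Draw $q_1,\dots,q_\ell\sim N(0,I_D/D)$ independently, once and for all. A data point is

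$$x:=(z_1q_1,\dots,z_\ell q_\ell)+g\in\mathbb R^{\ell D},\qquad g\sim N(0,I_{\ell D}).$$

Let $P_q'^{\pm}$ be its distribution.

Next we define the numerator. For coefficients $\alpha_j$ with $\alpha_\ell:=\ell^{-3}$, put $\theta_j:=\sum_{l\ge j}\alpha_l$ and $\Theta_j:=\sum_{l\le j}\theta_l$. We choose $\alpha_1,\dots,\alpha_{\ell-1}$ so that

$$\alpha_j\operatorname{Var}(\zeta_j)+\Theta_j\,\mathrm E[U_1\bar\psi(U_1)]\quad\text{does not depend on }j\in\{1,\dots,\ell\}, \tag{4}$$

where the variance is computed for regular pairs.

This is possible because $\operatorname{Var}(\zeta_j)\asymp\ell^{11}$ for $j<\ell$, $\alpha_\ell\operatorname{Var}(\zeta_\ell)=O(\ell^3)$, and $0\le\mathrm E[U_1\bar\psi(U_1)]\le1$. Solving the $j$-th equation for the $\alpha_j$ in its first term therefore defines a contraction in the maximum norm. The solution satisfies $|\alpha_j|=O(\ell^{-8})$ for $j<\ell$, $|\theta_j|\le2\ell^{-3}$ and $|\Theta_j|\le2\ell^{-2}$. Consequently,

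$$h_0(U):=\sum_{j\le\ell}\Big(\alpha_jc_jU_j+\frac{\Theta_j}{c_j}\bar\psi(U_j)\Big)$$

has mean zero and is uniformly $O(1/\ell)$.

Let $P_q^\pm$ be the distribution of $x$ when the latent variables are reweighted by $1+h+h_0(U)$. The density ratio is

$$r(x)=\mathrm E[1+h+h_0(U)\mid x],$$

and it stays in a compact subinterval of $(B_0,B)$.

### 4.3 Theoretical Properties

**Proposition 2.** *Let $w:=(\theta_jq_j)_{j\le\ell}$. With probability $1-o(1)$ over $q$,*

$$\int\big(r(x)-1-\langle w,x\rangle\big)^2\mathrm dP_q'^\pm=O(J^{-40}),\qquad D_f(P_q^\pm,P_q'^\pm)=\int f(1+s)\,\mathrm d\pi^\pm+o(1).$$

For the next statement, put $Z:=2\ell^6$ and $\beta:=J^{-9}$.

**Proposition 3.** *Suppose that at most $4n$ points are observed, each from a specified one of the four distributions above. Suppose also that the decoys among them, at most $nJ^{-39}$ in number, are identified and their latent variables are revealed. Let $q'$ be a draw from the posterior distribution of $q$, and put $\rho_j:=\langle q_j,q_j'\rangle$ and $W:=Z^2\sum_j|\rho_j|$. Then*

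$$\operatorname{Prob}\big(W>1/100\ \text{ or }\ |\rho_\ell|>C\beta\big)\le2e^{-\beta^3D}.$$

The proofs are given in Appendix B. The idea is as follows. By Eq.(4), the means of the two samples differ essentially only in the first block. Information about later directions has to pass along the chain, and a constant fraction is lost at each link. After $\ell\asymp\log\log n$ links, even the decoys are invisible, while the chain has cost only a power of $\ell$ in the norm. Proposition 2 says that the model is nearly correct, and Appendix B removes the remaining error.

## 5 Conclusions

We showed that, in kernel density ratio models, estimating a non-polynomial $f$-divergence saves a power of $\log\log R$ over learning the ratio, while estimating the Pearson divergence saves nearly $\log R$. This gives a statistical reason for the least-squares choice.

The results are worst-case statements at fixed accuracy. The input dimension in the lower bound grows with $R$, and the estimator (2) is not intended for practical use.

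Two questions remain open. The first is the exact power of $\log\log R$, which we have placed between 1 and 22. The second concerns polynomials $f$ of degrees 3 to 24, which our double-logarithmic lower bound does not cover.

## A Proof of the Upper Bounds

We use the notation of Section 3. Let $\kappa$ be defined by $1/\kappa=1/2+1/\Lambda$, so that $2/\Lambda\le2-\kappa\le4/\Lambda$.

The following lemma is a variant of the sampling theorem of Rudelson (1999). Lowering the exponent below 2 replaces his logarithm by $\Lambda$.

**Lemma 2.** *Suppose that $4\le\Lambda\le\sqrt n$ and $2\le N/n\le e^\Lambda$. With probability $1-o(1)$ over $S$, all $v\in\mathcal G$ satisfy*

$$\|Xv\|_\kappa^2\le\frac Cn\Big(\sum_{i\in S}v(x_i)^2+\Lambda\|v\|_{\mathcal G}^2\Big),$$

*where $C$ is an absolute constant.*

*Proof.* Scale $v$ so that the bracket equals $n$. Start from $u=0$, and go through the integers $j\ge0$ with $4^j\le n/\Lambda$ in decreasing order. At level $j$, as long as $|(v-u)(x_i)|>2^j$ for some $i$, add $\pm2^jK(\cdot,x_i)$ to $u$, with the sign of $(v-u)(x_i)$.

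Each addition lowers $\|v-u\|_{\mathcal G}^2$ by at least $4^j$. Thus the numbers $m_j$ of additions satisfy $\sum_jm_j4^j\le n/\Lambda$. At the end of level $j$, the set $E_j:=\{i:|u(x_i)|>2^{j+1}\}$ satisfies

$$\{|Xv|>3\cdot2^j\}\subset E_j\subset\{|Xv|>2^j\}.$$

The set $E_j$ is determined by how often each of the $2N$ signed points was used at each level $l\ge j$. Give these counts independent geometric weights with ratio $(n/N)8^{-l}$. The weights of all arrays of counts sum to one, and the weight of our array is at least $e^{-L_j}$, where

$$L_j:=\sum_{l\ge j}\big(m_l(\Lambda+3l)+4n8^{-l}\big).$$

For a fixed set $E$, we have $\mathrm E\exp(n|E|/(2N)-|E\cap S|)\le1$. Apply Markov's inequality to the weighted sum over arrays, and take a union bound over $j$. With probability $1-O(\log n/n)$, simultaneously for all $v$ and $j$,

$$|E_j|/N\le(2/n)\big(|E_j\cap S|+L_j+\log n\big).$$

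Finally, $\|Xv\|_\kappa^\kappa\le C+C\sum_j2^{j\kappa}|E_j|/N$. The three resulting sums are bounded, because

$$\sum_j4^j|E_j\cap S|\le Cn,\qquad2^{l\kappa}(\Lambda+3l)\le C\Lambda4^l,\qquad\sum_j2^{j\kappa}\frac{\log n}n\le C\frac{\log n}\Lambda n^{-1/(2\Lambda)}\le C.\qquad\square$$

**Step 1. Bounding the operator $X$**

Apply Lemma 2 with $\Lambda$ and with $\log N$. For the latter value, $\|a\|_2\le e\|a\|_\kappa$. By taking $C_0$ large, we obtain, with $c_0$ as small an absolute constant as we wish,

$$\|Xv\|_\kappa\le c_0\|v\|_*,\qquad\|T\|\le\frac{\log N}{3\Lambda}. \tag{5}$$

Since $P=rP'$, a variance computation gives $\mathrm E\|X^*(1_{I'}Xr-y)\|_*^2\le nB^2/N$. Hence, with probability $1-o(1)$,

$$\|X^*(1_{I'}Xr-y)\|_*\le\Lambda^{-4},\qquad\|r\|_*^2\le2\eta k^2. \tag{6}$$

We condition on $x_1,\dots,x_N$ and $S$ satisfying Eqs.(5) and (6). Let $\phi_i$ represent evaluation at $x_i$ for $\|\cdot\|_*$, so that $\|\phi_i\|_*^2\le N$. We record three consequences.

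(a) *If $\|a\|_2\le\delta$ and $\|a\|_4\le e^\Lambda\delta$, then $\|X^*a\|_*\le\delta$.*

By interpolation, the norm of $a$ in the exponent dual to $\kappa$ is at most $e^4\delta$. The claim follows from Eq.(5) by duality.

(b) *Let $H$ be the Huber function, equal to $u^2/2$ for $|u|\le e^\Lambda$ and affine beyond. Then $F_t(v):=N^{-1}\sum_{i\in G_t}H(v(x_i)-r(x_i))$ satisfies*

$$F_t(u+v)\le F_t(u)+\langle\nabla F_t(u),v\rangle_*+\tfrac12\|v\|_*^2+e^{-\Lambda}. \tag{7}$$

The Taylor remainder of $H$ for an increment $d$ is at most $\min(d^2/2,2e^\Lambda|d|)\le C|d|^\kappa$. Now use Eq.(5) and $\|v\|_*^\kappa\le e^4\|v\|_*^2+e^{-\Lambda}$.

(c) *We have $QTQ\preceq I$ and*

$$\operatorname{tr}\big[T(I-Q)^2\big]+\|T_s-QT_sQ\|_{\mathrm{HS}}^2\le CNe^{-\Lambda/2}. \tag{8}$$

For Theorem 2 this is immediate, since $\|T\|\le1$ and $Q=I$. For Theorem 1, the first claim follows from the choice of $\chi$.

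For the second claim, let $\Pi$ be the spectral projection of $T$ on $(1/4,\infty)$, and put $m:=\operatorname{tr}(T\Pi)$. The rank of $\Pi$ is at most $4m$. Applying Eq.(5) to a standard Gaussian vector in the range of $\Pi$ gives

$$mN^{\kappa/2-1}\le\frac1N\sum_i\|\Pi\phi_i\|_*^\kappa\le Cc_0\,m^{\kappa/2}.$$

Hence $m\le Ne^{-\Lambda}$. Together with $\operatorname{tr}T\le N$, this gives $\operatorname{tr}[T(I-Q)^2]\le CNe^{-\Lambda}$. Finally, $\|T_s-QT_sQ\|_{\mathrm{HS}}^2\le9\|T\|\operatorname{tr}[T(I-Q)^2]$ and $\|T\|\le e^{\Lambda/2}$.

**Step 2. An energy inequality for the scheme (1)**

We use the standard analysis with inexact gradients (Devolder et al., 2014), noting that it allows the objective to decrease with $t$. Let $F_0\ge F_1\ge\cdots\ge0$ be convex functions that vanish at $r$ and satisfy Eq.(7). Suppose that $g_t=\nabla F_t(u_t)+e_t$.

Since $w_{t+1}=(1-\gamma_t)w_t+\gamma_tz_{t+1}$, Eq.(7) and convexity give

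$$F_t(w_{t+1})\le(1-\gamma_t)F_t(w_t)+\gamma_t\langle g_t-e_t,z_{t+1}-r\rangle_*+\tfrac12\|g_t\|_*^2+e^{-\Lambda}.$$

The two terms containing $g_t$ add up to $\frac{\gamma_t^2}2(\|z_t-r\|_*^2-\|z_{t+1}-r\|_*^2)$.

Put $\mathcal E_0:=\|r\|_*^2/2$ and $\mathcal E_t:=\gamma_{t-1}^{-2}F_{t-1}(w_t)+\|z_t-r\|_*^2/2$. Since $(1-\gamma_t)\gamma_t^{-2}\le\gamma_{t-1}^{-2}$, we obtain

$$\mathcal E_{t+1}\le\mathcal E_t+k\|e_t\|_*\sqrt{2\mathcal E_{t+1}}+k^2e^{-\Lambda}. \tag{9}$$

Note also that $u_t$ and $w_t$ are convex combinations of $z_0,\dots,z_t$.

**Step 3. Bounding the noise runs**

After time $s$, the $s$-th noise run uses exact gradients of the quadratic form $\langle u,QT_sQu\rangle_*/2$, whose Hessian is at most $I$. By the argument of Step 2, its energy does not increase. Therefore $u_t^s=M_t^sQ\xi_s$, where $M_t^s$ is a polynomial in $QT_sQ$ of degree at most $k$ that is bounded by $k$ on $[0,1]$.

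Both $M_t^s$ and $a_s$ are determined before $\omega_s$ is drawn, and $|a_s|\le\tau_s$. We have

$$u_t^s(x_i)=\frac1N\sum_l(\omega_{s,l}-1)\,a_{s,l}\,(XQM_t^s\phi_i)_l,\qquad\|XQM_t^s\phi_i\|_2\le k\sqrt N.$$

Since $k/p\le\Lambda^{12}$, Hoeffding's inequality yields

$$\operatorname{Prob}\big(|u_t^s(x_i)|>\lambda\Lambda^{12}\tau_s\big)\le2e^{-2\lambda^2}\qquad(\lambda>0). \tag{10}$$

Because $|b|\le\tau_k+\sum_s|Xu_k^s|$, this proves the second claim of Proposition 1.

Let $E$ be the set of indices $i$ such that $|u_t^s(x_i)|>\Lambda^{13}\tau_s$ for some $s$ and $t$. The conditional covariance of $\xi_s$ is at most $\tau_s^2T/(pN)$. By Eqs.(8) and (10) and Markov's inequality, the following hold for all $s,t$ with probability $1-o(1)$:

$$\|1_E\|_4+\|1_EXu_t^s\|_4\le e^{-2\Lambda},\qquad\|(I-Q)\xi_s\|_*+\|(T_s-QT_sQ)u_t^s\|_*\le e^{-\Lambda/10}. \tag{11}$$

**Step 4. Bounding the gradient errors**

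The scheme (1) is linear in its inputs, so $\widetilde u_t$ is also a run of it. Its input at time $t$ equals

$$X^*1_{G_t}X(\widetilde u_t-r)+X^*(1_{I'}Xr-y)-X^*1_{I'\setminus G_t}Xr-\sum_{s<t}X^*1_{G_s\setminus G_t}Xu_t^s+\sum_{s<t}(T_s-QT_sQ)u_t^s+(I-Q)\xi_t.$$

We show by induction that its energy satisfies $\mathcal E_t\le\eta k^2+1$. Assume this up to time $t$. Then $\|\widetilde u_j\|_*\le\Lambda$ for $j\le t$.

A point outside $E$ that is discarded at time $j$ has $|\widetilde u_j(x_i)|\ge\tau_j/2$. By Eq.(5), the fraction of such points is at most $(2\Lambda/\tau_j)^\kappa\le C\Lambda^2/\tau_j^2$. Summing over $j$ and using Eq.(11), we obtain

$$\|1_{I'\setminus G_t}Xr\|_2\le C\Lambda^{-19},\qquad\|1_{G_s\setminus G_t}Xu_t^s\|_2\le C\Lambda^{14}\tau_s/\tau_{s+1}=C\Lambda^{-6}. \tag{12}$$

The $L_4$ norms of these vectors are at most $e^{\Lambda/2}$, so (a) applies to them.

The first term of the input differs from $\nabla F_t(\widetilde u_t)$ only through the points of $G_t\cap E$. On these points, $|X\widetilde u_t|\le\tau_t+\sum_s|Xu_t^s|$. By Eq.(11) and (a), the difference has norm at most $e^{-\Lambda}$.

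The remaining terms are bounded by Eqs.(6) and (11). Thus $\|e_t\|_*\le C\Lambda^{-4}$. By Eq.(9), the energy grows by $O(k^2\Lambda^{-4})=o(1/k)$ per step, which completes the induction.

It follows that $F_{k-1}(\widetilde u_k)\le4\eta+o(1)$. On $G_k\setminus E$, the argument of the Huber function lies in its quadratic range. The other points of $I'$ contribute $o(1)$ to $\|b-1_{I'}Xr\|_2^2$, by Eqs.(11) and (12). This proves Proposition 1. $\square$

**Step 5. Bounding the error of the estimator (2)**

Let $\overline D:=\frac2N\sum_{i\in I'}\sum_jf_jb_i^j$.

For Theorem 1, the sub-Gaussian tails show that replacing the Taylor polynomial by $\bar f$ changes $\overline D$ by at most $(C\tau_k/\sqrt J)^J=o(1)$ in expectation. The function $\bar f$ is Lipschitz, and the function in Theorem 2 is quadratic. In both cases, Proposition 1 and Chebyshev's inequality for the average of $f(r(x_i))$ give $|\overline D-D_f|\le\varepsilon/2$ with probability $1-o(1)$, if $\eta$ is small enough.

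It remains to bound $\widehat D_f-\overline D$. Expand Eq.(2) into terms that contain at most $J$ factors, each of which is either $1_{G_k}X\widehat u_k$ or $1_{G_k}$ times a word. A polynomial of degree $m$ that is bounded by one on $[0,1]$ has coefficients of total size at most $C^m$. Hence the coefficients in this expansion have total size at most $C^{hJ}$.

In a given term, each new selector occurs at most once. Replace the selectors by the all-one vector, one at a time. Each replacement changes the term by

$$\frac2N\sum_i(\omega_i-1)\,d_i\,d_i',$$

where $d$ and $d'$ are independent of the selector $\omega$ being replaced. Here $d'$ is the part of the word to the right of $\omega$. It equals $-a_s$ for the last selector of a word, and the all-one vector for the outer selector. The vector $d$ is the transpose of the left part of the word, applied to the product of the other factors.

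All the matrix products that occur have operator norm at most $(\log N)^{Ch}$. The vector at the right end of a word is centered, and has conditionally independent entries given these matrices. As in Eq.(10), every right part of a word therefore has sub-Gaussian entries of scale $\Gamma:=\tau_k(\log N)^{Ch}$.

Hölder's inequality now gives $\mathrm E[\|d\|_2^2\|d'\|_\infty^2]\le\Gamma^{CJ}$. Summing over replacements and terms, we obtain

$$\mathrm E|\widehat D_f-\overline D|\le N^{-1/2}\Gamma^{CJ}.$$

For Theorem 1, $Jh\le(\log N)^{0.7}$, so $\Gamma^{CJ}=N^{o(1)}$. For Theorem 2, $J=2$ and $h\le k+1$, so $\Gamma^{CJ}\le R^{Cc_1}$ with an absolute constant $C$, while $N\ge R^2$. In both cases the bound tends to zero. This proves the upper bounds. $\square$

## B Proof of the Lower Bounds

We use the notation of Section 4.

**Step 1. Proof of Lemma 1**

The signed measures $\Delta_0:=\pi^+-\pi^-$ and $\Delta_1:=s\Delta_0$ annihilate polynomials of degree at most 23.

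Markov's polynomial inequality states that $\|p'\|_\infty\le J^2\|p\|_\infty/L$ for polynomials of degree at most $J$ on $[-L,L]$. So if such a polynomial satisfies $|p(s)|\le1+s^2$ on $[-J^4,J^4]$, then $|p^{(24)}|\le2J^{-40}$ there, and $|\int p\,\mathrm d\Delta_i|\le CJ^{-40}$.

By the Hahn-Banach and Riesz theorems, there are signed measures $\varphi_i$ on $[-J^4,J^4]$ that have the same moments as $\Delta_i$ up to order $J$ and satisfy $\int(1+s^2)\,\mathrm d|\varphi_i|\le CJ^{-40}$.

Put $\chi:=C_1(|\varphi_0|+|\varphi_1|)$ with a large constant $C_1$. For the sign $+$, add to $\pi^+$ the decoy measure $\chi$, with $h=0$. For the sign $-$, add to $\pi^-$ the decoy measure $\chi+\varphi_0$, with $h=\mathrm d\varphi_1/\mathrm d(\chi+\varphi_0)$. Then $|h|\le1/(C_1-1)$ on decoys. The two total masses are equal, and normalizing gives $\nu^\pm$. $\square$

**Step 2. Proof of Proposition 2**

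Shifting each $U_j$ by $t\Theta_j/c_j$ moves $x$ by $tw$, as does shifting $g$ by $tw$. Integrating by parts in both ways gives

$$\mathrm E[\langle w,g\rangle\mid x]=\mathrm E\Big[\sum_j\frac{\Theta_j}{c_j}\psi(U_j)\,\Big|\,x\Big].$$

Moreover, $\sum_j\theta_jz_j=\sum_j\alpha_j\zeta_j=s+\sum_j\alpha_jc_jU_j$. Therefore

$$r(x)-1-\langle w,x\rangle=\mathrm E\Big[h-s+\sum_j\frac{\Theta_j}{c_j}(\bar\psi-\psi)(U_j)+\sum_j\theta_j(1-\|q_j\|^2)z_j\,\Big|\,x\Big].$$

We have $\mathrm E(\psi-\bar\psi)^2\le C\ell^3(3/4)^\ell=O(J^{-42})$. With probability $1-o(1)$, we also have $\max_j|1-\|q_j\|^2|\le n^{-0.4}$. Together with Lemma 1, these prove the first claim.

Since $\|w\|\to0$, it follows that $r(x)-1-s\to0$ in probability. This proves the second claim. $\square$

**Step 3. Proof of Proposition 3**

The latent vector of a regular point satisfies $|z_j|\le Z$ and

$$\mathrm E[z_j\mid z_1,\dots,z_{j-2}]=0\qquad(2\le j\le\ell). \tag{13}$$

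Under $P_q'^\pm$, this holds because the $\zeta_j$ are independent and centered. Under $P_q^\pm$, the weight is $1+\sum_jh_j$, with independent centered summands $h_j:=\alpha_j\zeta_j+\Theta_j\bar\psi(U_j)/c_j$. The conditional mean in Eq.(13) is then proportional to $\mathrm E[\zeta_jh_j]-\mathrm E[\zeta_{j-1}h_{j-1}]$, which vanishes by Eq.(4).

We now use the cavity method (Talagrand, 2011). Let $z_{ij}$ be the $j$-th share of the $i$-th point, and let $(q',z')$ be a joint posterior draw. Put

$$\sigma_j:=\frac1D\sum_{i\text{ regular}}z_{ij}z'_{ij}.$$

Below, $\|\cdot\|_p$ is the $L_p$ norm of a random variable, and $p\le D$ is even.

*Bounding $\rho_j$ by $\sigma_j$.* Let $X_j$ be the data matrix of block $j$, and put $z_{\cdot j}:=(z_{ij})_i$. Given the data and $z$, the vector $q_j$ is Gaussian with covariance at most $I/D$ and mean

$$m_j:=X_j^\top z_{\cdot j}/(D+\|z_{\cdot j}\|^2).$$

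Hence $\|\rho_j-\langle m_j,m_j'\rangle\|_p\le C\sqrt{p/D}$.

Conditionally on the data, the mean of $\langle m_j,m_j'\rangle^p$ is the squared norm of the mean of $m_j^{\otimes p}$. Taking $(X_j^\top)^{\otimes p}$ out of this norm gives

$$\mathrm E[\langle m_j,m_j'\rangle^p\mid\text{data}]\le\big(\|X_j\|^2/D^2\big)^p\,\mathrm E[\langle z_{\cdot j},z'_{\cdot j}\rangle^p\mid\text{data}].$$

The decoys contribute at most $\beta D$ to the last inner product, and $\|z_{\cdot j}\|^2\le D$. Thus $\|X_j\|^2\le CD$ except with probability $2e^{-cD}$. Bounding the contribution of that exceptional event by the Cauchy-Schwarz inequality, we obtain

$$\|\rho_j\|_p\le C\big(\|\sigma_j\|_p+\beta+\sqrt{p/D}\big). \tag{14}$$

Since $2|\rho_j|\le\|q_j\|^2+\|q'_j\|^2$, we also have

$$\mathrm E\exp\Big(t\sum_j|\rho_j|\Big)\le e^{2t\ell}\qquad(0\le t\le D/4). \tag{15}$$

Trivially, $|\sigma_j|\le4nZ^2/D=16\ell^{-14}$. Eq.(14) with $p$ near $\beta^2D$ thus gives $\|W\|_p=O(1/\ell)$. Together with Eq.(15), this yields

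$$\mathrm E\big[e^{4W}1\{W>1/100\}\big]\le e^{-2\beta^2D}. \tag{16}$$

*Bounding $\sigma_j$ by $\rho_{j-1},\dots,\rho_\ell$.* Now let $p$ be the least even integer above $\beta^3D$. Fix $j\ge2$, and suppose that $\Sigma:=\|\sigma_j\|_p\ge\beta$.

For a regular index $i$, put $\bar\sigma:=\sigma_j-z_{ij}z'_{ij}/D$. Since $Z^2/D\le\Sigma/p$, we have $\|\bar\sigma\|_p\le(1+1/p)\Sigma$. The mean value theorem gives

$$\mathrm E[z_{ij}z'_{ij}\sigma_j^{p-1}]\le\mathrm E[z_{ij}z'_{ij}\bar\sigma^{p-1}]+\beta\Sigma^{p-1}. \tag{17}$$

Write $\bar\sigma^{p-1}=\langle\Phi,\Phi'\rangle$, where $\Phi$ is the $(p-1)$-th tensor power of the vector formed by the $j$-th shares of the other regular points, divided by $\sqrt D$. Then $\|\Phi\|\le1$.

Let $\mathrm E_i$ denote the posterior expectation, over one or two independent draws, given all points except $x_i$. Under it, $z_i$ has its prior distribution and is independent of everything else. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\ell D}$, and define

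$$\mu:=(z_{il}q_l)_{l\le\ell},\qquad e_\mu(x):=e^{\langle\mu,x\rangle-\|\mu\|^2/2},\qquad L:=\mathrm E_i\,e_\mu,\qquad V:=\mathrm E_i[z_{ij}\Phi\,e_\mu].$$

By Bayes' formula,

$$\mathrm E[z_{ij}z'_{ij}\bar\sigma^{p-1}]=\mathrm E\int\frac{\|V\|^2}L\,\mathrm d\gamma. \tag{18}$$

The inner integral is always at most $Z^2$. Eq.(16) also holds with the $i$-th point removed. Hence, except with probability $e^{-\beta^2D}$, the remaining data satisfy

$$\mathrm E_i\big[e^{4W}1\{W>1/100\}\big]\le e^{-\beta^2D}.$$

Assume this. Since $\int e_\mu e_{\mu'}\mathrm d\gamma=e^{\langle\mu,\mu'\rangle}$ and $|\langle\mu,\mu'\rangle|\le W$, both $\int(L-1)^2\mathrm d\gamma$ and $\int\|\nabla L\|^2\mathrm d\gamma$ are at most $1/50$. The set $\mathcal A$ on which $L\ge1/2$ and $\|\nabla\log L\|\le1$ therefore has measure at least $1/2$.

The function $\log L$ is convex, so $\log L(x)\ge-\log2-\operatorname{dist}(x,\mathcal A)$. Gaussian concentration gives $\gamma\{\operatorname{dist}(\cdot,\mathcal A)>t\}\le e^{-t^2/2}$, and so $\int L^{-2}\mathrm d\gamma\le C$.

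The Ornstein-Uhlenbeck operator with correlation $1/\sqrt3$ maps $e_{\sqrt3\mu}$ to $e_\mu$, and is a contraction from $L_2(\gamma)$ to $L_4(\gamma)$ (Nelson, 1973). Since it is an averaging operator, the same holds for vector-valued functions. The Cauchy-Schwarz inequality now gives

$$\int\frac{\|V\|^2}L\mathrm d\gamma\le C\,\mathrm E_i\Big[z_{ij}z'_{ij}\,\bar\sigma^{p-1}\exp\Big(3\sum_lz_{il}z'_{il}\rho_l\Big)\Big].$$

By Eq.(13), the right-hand side vanishes if the sum is restricted to $l\le j-2$. It is therefore at most

$$CZ^4\,\mathrm E_i\Big[e^{3W}|\bar\sigma|^{p-1}\sum_{l\ge j-1}|\rho_l|\Big].$$

The $p$-th moments of $\rho_l$ and $\bar\sigma$ are mean squared norms of conditional means of tensors. Hence they can only increase when $x_i$ is added to the data. Moreover, $Z^2e^{-\beta^2D}\le\beta^p$, which absorbs both exceptional events.

Apply Hölder's inequality, and sum Eqs.(17) and (18) over $i$. This gives

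$$\Sigma^p\le\frac{Cn}D\Big(Z^4\sum_{l\ge j-1}\|\rho_l\|_p+\beta\Big)\Sigma^{p-1}.$$

*Combining the two bounds.* We have $nZ^4\ell/D=O(1/\ell)$. Whether or not $\Sigma\ge\beta$, Eq.(14) therefore gives

$$\|\rho_j\|_p\le\tfrac12\max_{l\ge j-1}\|\rho_l\|_p+C\beta\qquad(j\ge2).$$

Iterating, we obtain $\|\rho_\ell\|_p\le C(2^{-\ell}+\beta)\le C\beta$. Markov's inequality and Eq.(16) complete the proof. $\square$

**Step 4. Making the model correctly specified**

We replace the distributions by discrete ones, on whose atoms the kernel can interpolate the error in Proposition 2. Repeated observations of an atom are then hidden by the moment-matching device of Wu and Yang (2019).

Put

$$\delta:=\beta^4,\qquad\lambda_1:=\frac J{100(B+1)},\qquad\lambda_0:=\frac{\delta\lambda_1}{9J^2}.$$

Consider a polynomial of degree at most $J$ that is bounded by one on $[\lambda_0,\lambda_1]$. By the extremal property of Chebyshev polynomials, its absolute value at $0$ is at most $\cosh(2J\operatorname{artanh}\sqrt{\lambda_0/\lambda_1})\le1+\delta$.

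So there is a signed measure $\varsigma=\varsigma_+-\varsigma_-$ on $[\lambda_0,\lambda_1]$, of total variation at most $1+\delta$, that agrees with evaluation at $0$ on these polynomials. Its total mass is one, so $\varsigma_-$ has mass at most $\delta$.

Given $q$, let $M^\pm$ be the distribution of $(x,r(x))$ under $P_q'^\pm$. Under the hypothesis $\pm$, draw *atoms* $(x_i,r_i,\lambda_i)$ from a Poisson process with intensity

$$\frac n\lambda\big(M^\pm\otimes\varsigma_++M^\mp\otimes\varsigma_-\big).$$

Let $P'$ give $x_i$ a mass proportional to $\lambda_i$, and let $P$ give it a mass proportional to $\lambda_ir_i$.

For bounded $\varphi$, the sum $\sum_i\lambda_i\varphi(r_i)$ has variance $O(nJ)$. Hence, with probability $1-o(1)$, the ratio at $x_i$ is $r_i$ times a common factor $1+o(1)$, and

$$D_f(P,P')=\int f(1+s)\,\mathrm d\pi^\pm+o(1). \tag{19}$$

Let $\bar x:=x/\sqrt{\ell D}$, and use the Gaussian kernel $K(x,x'):=\exp(-\|\bar x-\bar x'\|^2/2)$. In high dimensions, it behaves like the sum of a constant, a linear and a diagonal kernel (El Karoui, 2010). We verify what we need directly.

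With probability $1-o(1)$, there are at most $nJ^{38}$ atoms, and their inner products $\langle\bar x_i,\bar x_l\rangle$ are all within $n^{-0.4}$ of $1\{i=l\}$. The matrix $\Gamma:=(\langle\bar x_i,\bar x_l\rangle^3)_{i,l}$ is then diagonally dominant, with $\Gamma\succeq I/2$.

By the power series of the kernel, the function

$$x\mapsto e^{-\|\bar x\|^2/2}\Big(\sqrt e\,(1+\langle w,x\rangle)+\sum_ia_i\langle\bar x_i,\bar x\rangle^3\Big)$$

has squared RKHS norm $e+e\ell D\|w\|^2+6a^\top\Gamma a$. Choose $a$ so that this function takes the value $r_i$ at every $x_i$. Its squared norm is then at most

$$C\Big(n+\ell D\|w\|^2+\sum_i(r_i-1-\langle w,x_i\rangle)^2\Big). \tag{20}$$

By Proposition 2, the last sum has conditional mean $O(nJ^{-40}/\lambda_0)=o(n)$. Also, $\ell D\|w\|^2=O(n\ell^{22})$. Hence, with probability $1-o(1)$, the pair $(P,P')$ is $R$-admissible for $R^2=Cn\ell^{22}$.

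**Step 5. Reducing the data to samples from the continuous model**

Give the observer, for each atom, independent counts $a\sim\operatorname{Poi}(\lambda_ir_i)$ and $b\sim\operatorname{Poi}(\lambda_i)$. Atoms with $a=b=0$ are not seen. With probability $1-o(1)$, this provides at least $n/2$ independent samples from each of $P$ and $P'$.

For $(a,b)\ne(0,0)$, put

$$\mathcal C_\lambda[M](\mathrm dx,a,b):=\int e^{-\lambda(1+r)}\frac{\lambda^{a+b-1}r^a}{a!\,b!}\,M(\mathrm dx,\mathrm dr).$$

Given $q$, the observed triples $(x,a,b)$ form a Poisson process with intensity

$$n\int\mathcal C_\lambda[M^\pm]\,\mathrm d\varsigma+n\int\mathcal C_\lambda[M^++M^-]\,\mathrm d\varsigma_-. \tag{21}$$

In total variation norm, the Taylor coefficients of $\lambda\mapsto\mathcal C_\lambda[M^\pm]$ are bounded by those of $(B+1)e^{2(B+1)\lambda}$. The first term of Eq.(21) thus differs from $n\mathcal C_0[M^\pm]$ by $O(ne^{-2J})=o(1)$.

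We may therefore replace that term by $n\mathcal C_0[M^\pm]$, at a cost of $o(1)$ in the total variation distance between the processes. The new intensity describes $\operatorname{Poi}(n)$ points from each of $P_q^\pm$ and $P_q'^\pm$. We call these the *main points*.

The second term of Eq.(21) does not depend on the hypothesis. It can be generated by drawing $\operatorname{Poi}((B+1)\delta n)$ *extra points* from each of $P_q'^+$ and $P_q'^-$, and attaching a random pair of counts to each. The pair $(0,0)$ means that the point is discarded.

At a further cost of $o(1)$, we truncate the counts at $n$ and condition on the four Poisson numbers, assuming that each is at most $3/2$ times its mean. The list $Y$ of counts then takes at most $e^{C\delta nJ}=e^{o(\beta^3D)}$ values.

**Step 6. Bounding the total variation distance**

Change the sign of the main points one at a time. For a given change, show the observer all the other points and $Y$, and reveal which of these points are decoys, with their latent variables. The bound on the number of decoys in Proposition 3 fails with probability $o(n^{-3})$.

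First we account for $Y$. Let $\mathcal B$ be the event in Proposition 3. Split the values of $Y$ according to whether their conditional probability, given the other data, exceeds $t:=e^{-\beta^3D/2}$.

The values that do not exceed it have total probability at most $te^{o(\beta^3D)}$. The remaining values contribute at most $1/t$ times the probability that $\mathcal B$ has when $Y$ is not observed. Hence, for a posterior draw that also uses $Y$,

$$\operatorname{Prob}(\mathcal B)\le e^{-\beta^3D/3}. \tag{22}$$

Let $\Delta$ be the difference between the two distributions of the latent vector $z$ of the point being changed. The $L_1(\gamma)$ norm of the difference of its two predictive densities is at most the $L_2(\gamma)$ norm. So, apart from the decoy event above, the squared total variation distance caused by the change is at most

$$\mathrm E\iint\exp\Big(\sum_jz_jz'_j\rho_j\Big)\,\Delta(\mathrm dz)\,\Delta(\mathrm dz'). \tag{23}$$

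We have $|z_j|\le Z$ for $j<\ell$ and $|z_\ell|\le2\ell^3J^4$. By Eqs.(15) and (22) and the Cauchy-Schwarz inequality, the event $\mathcal B$ contributes $o(n^{-3})$ to Eq.(23).

For fixed $U$, the shares $z_1,\dots,z_{\ell-1}$ are fixed and $z_\ell$ is affine in $s$. By Lemma 1, $\Delta$ then annihilates every polynomial in $z_\ell$ of degree at most $J$. This holds for points from $P_q'^\pm$ and from $P_q^\pm$ alike. We may therefore subtract from $\exp(z_\ell z'_\ell\rho_\ell)$ its Taylor polynomial of degree $J$.

Outside $\mathcal B$, we have $|z_\ell z'_\ell\rho_\ell|\le C\ell^6/J\le e^{-3}$, and the other blocks contribute a factor of at most $e^{1/100}$. Hence Eq.(23) is $O(e^{-3J})+o(n^{-3})=O(n^{-3})$.

There are at most $3n$ changes, so the two hypotheses are at total variation distance $o(1)$.

By Eqs.(3) and (19), their divergences differ by a constant. Let $\varepsilon_0$ be one third of this constant. An estimator of accuracy $\varepsilon<\varepsilon_0$ based on $n/2$ samples would identify the hypothesis with probability $2/3-o(1)$, which is impossible. Since $R^2=Cn\ell^{22}$ and $\ell\asymp\log\log n$, the lower bound of Theorem 1 follows. $\square$

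**Step 7. The lower bound of Theorem 2**

Repeat Steps 4 and 5 with $\delta=1$ and $w=0$. Under $M^\pm$, let $x$ be standard Gaussian and independent of $r$. Let $r=1$ under $M^+$, and let $r=1\pm c$ with equal probabilities under $M^-$.

Then $\mathcal C_0[M^+]=\mathcal C_0[M^-]$, so by Eq.(21) the hypotheses are at total variation distance $o(1)$. The masses of $\varsigma_+$ and $\varsigma_-$ differ by one and sum to at most two, so the Pearson divergences differ by at least $c^2/4-o(1)$. There are $O(nJ)$ atoms, so Eq.(20) gives $R^2=O(n\log n)$. $\square$
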